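# A one-sided Dvoretzky–Kiefer–Wolfowitz–Massart inequality in every $L_q$ norm, with application to ultrahigh-dimensional survival data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening many covariates against a survival outcome requires very small tail probabilities at moderate sample sizes. For the Kolmogorov criterion, Massart's one-sided inequality supplies them with optimal constants. We prove its counterpart for every $L_q$ norm, $1\le q\le\infty$. The result holds at every sample size for upward deviations of the Kaplan–Meier estimator in the Hall–Wellner scale, under a continuous survival law and independent censoring. It follows from a more general theorem: Sanov's upper bound holds with no prefactor for a large class of nonconvex events, including upper tails of integral functionals with a continuous, nondecreasing, log-concave integrand. Without censoring we also obtain two-sided bounds with the optimal exponent, though not with Massart's factor 2 when $q$ is finite. A martingale version leads to a screening rule that combines all $q$. For every sample size and dimension, the rule controls false selections among covariates with no marginal effect on the observed hazard. We find its exact detection boundary for binary covariates under local alternatives.

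*Key words and phrases:* Cramér–von Mises statistic, Kaplan–Meier estimator, Kolmogorov statistic, $L_q$-norm learning, Sanov's theorem, variable screening.

## 1. Introduction

Genomic studies of survival often record tens of thousands of covariates on a few hundred patients. The multiple myeloma study analyzed by Hong et al. (2020), for example, has 44,280 gene expressions and 170 patients. To keep only a few false positives, each screening statistic must be calibrated at a level of order $1/p$, where $p$ is the number of covariates. A weak limit theorem does not justify calibration that far into the tail.

Hong et al. (2020) proposed to screen by the $L_q$ distance between Kaplan–Meier curves. Small $q$, as in the Cramér–von Mises criterion, favors lasting effects. Large $q$, as in the Kolmogorov criterion, favors brief ones. They proved sure screening properties and combined the selections from several values of $q$. Their bounds contain unspecified constants, which leaves three questions open. What threshold belongs to each $q$? On what scale can different $q$ be compared? What does it cost to use them all?

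For $q=\infty$ the basic tool is classical. If $F_n$ is the empirical distribution function of a sample from a continuous $F$, then

$$P\{\sqrt n\,\sup (F_n-F)>t\}\le e^{-2t^2},\qquad t>0. \tag{1.1}$$

Dvoretzky et al. (1956) proved this up to a factor. Massart (1990) obtained the factor one under a mild restriction on $t$, which Reeve (2024) removed. Variance-dependent refinements (Bartl and Mendelson, 2023) and bounds for censored data (Bitouzé et al., 1999; Hultberg et al., 2026) also concern uniform deviations.

Less is known for finite $q$. Large deviation rates of integral statistics are available asymptotically, from the theory of Bahadur efficiency (Nikitin, 1995). Transport methods bound deviations from the mean of the statistic (Bobkov and Ledoux, 2019). Csiszár (1984) showed that Sanov's bound needs no prefactor on a *convex* set of distributions. However, $\{H:\|(H-F)_+\|_q>\varepsilon\}$ is the complement of a convex set. For small $\varepsilon$ its convex hull contains $F$, so Csiszár's bound gives nothing. Information identities for general events (Balsubramani, 2026) meet the same obstacle, because the conditioned law of one observation need only lie in that hull.

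This paper extends (1.1) to every $q\in[1,\infty]$:

$$P\{\sqrt n\,\|(F_n-F)_+\|_{L_q(dF)}>t\}\le \exp\{-t^2/(2\sigma_q^2)\},\qquad n\ge1,\ t>0. \tag{1.2}$$

The constant $\sigma_q$ is explicit and cannot be reduced. The exponent is $6t^2$ for $q=1$, $\pi^2t^2/2$ for $q=2$, and $2t^2$ for $q=\infty$. We derive (1.2) from a Sanov bound without prefactor for a class of nonconvex events. Both results persist under independent censoring, for upward deviations of the Kaplan–Meier estimator in the scale of Hall and Wellner (1980). To our knowledge, the Sanov bound and the finite-$q$ cases of (1.2) are new even without censoring. A martingale version answers the three questions above for a self-normalized variant of $L_q$-norm learning.

The proof starts from the martingale used by Reeve (2024), which has one fixed parameter. We let that parameter decrease as the integral statistic accumulates, on a schedule determined by the most likely deviation. Matching two paths by their accumulated mass is an idea familiar from transport proofs of Sobolev inequalities (Cordero-Erausquin et al., 2004). Here the matching uses only the past, so it produces a single supermartingale that is large on the whole nonconvex event.

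## 2. The $L_q$-norm Criteria

Let $T_1,\ldots,T_n$ be independent survival times with a common continuous distribution function $F$, and put $S=1-F$. The censoring vector $(C_1,\ldots,C_n)\in[0,\infty]^n$ is independent of $(T_1,\ldots,T_n)$ and otherwise arbitrary. We observe $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$.

Let $\hat S$ and $\hat G$ be the Kaplan–Meier estimators of the survival functions of failure and of censoring, held constant after the last observation. Almost surely, the number at risk is $R(t)=n\hat S(t-)\hat G(t-)$. For $t<\zeta=\inf\{t:S(t)\hat G(t)=0\}$, define

$$U(t)=\Big\{1+\int_0^t\frac{dF}{S^2\hat G}\Big\}^{-1},\qquad \xi(t)=U(t)\,\frac{\hat S(t)-S(t)}{S(t)}. \tag{2.1}$$

This is the Hall–Wellner scale, with the censoring law estimated. Since $\hat G$ is nonincreasing, $S\hat G\le U\le S$, and hence $|\xi|\le1$. The criterion is

$$\|\xi_+\|_q=\Big\{-\int_{[0,\zeta)}\xi_+^q\,dU\Big\}^{1/q},$$

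with the essential supremum for $q=\infty$. For $q=2$ it is a one-sided statistic of the type studied by Koziol (1980). Without censoring, $U=S$ and $\xi=\hat S-S$. For functions on $[0,1]$, norms refer to Lebesgue measure.

Let $\sigma_q$ be the best constant in the inequality

$$\|h\|_q\le\sigma_q\|h'\|_2 \tag{2.2}$$

for absolutely continuous $h$ with $h(0)=h(1)=0$. The constant is attained and, with $\nu=1/q$, equals (Schmidt, 1940)

$$\sigma_q=\frac{(1+2\nu)^{1/2-\nu}(2\nu)^\nu\,\Gamma(\nu+1/2)}{2\sqrt\pi\,\Gamma(\nu+1)}. \tag{2.3}$$

It increases continuously from $\sigma_1=12^{-1/2}$, through $\sigma_2=1/\pi$, to $\sigma_\infty=1/2$.

More generally, we consider criteria of the form

$$J(h)=\int_0^1V\{u,h(u)\}\,du.$$

For $k>0$, define two sets of absolutely continuous functions vanishing at 0 and 1:

$$\mathcal H_1(k)=\Big\{h:\ h'\ge-1,\ \int_0^1(1+h')\log(1+h')\le k\Big\},\qquad \mathcal H_0(k)=\Big\{h:\ \tfrac12\int_0^1h'^2\le k\Big\}.$$

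Thus $h\in\mathcal H_1(k)$ when $u+h(u)$ is a distribution function whose Kullback–Leibler divergence from the uniform law is at most $k$. Both sets are convex and compact in $C[0,1]$. For $c=0,1$, write $J_c(k)$ for the maximum of $J$ over $\mathcal H_c(k)$.

## 3. Sharp Tail Properties

We need one condition on the integrand. All proofs are in the Supplementary Material.

**Condition 1.** *The function $V:[0,1]\times\mathbb R\to[0,\infty)$ is continuous and nondecreasing in its second argument, and $V^{-1/2}$ is convex, with the value $+\infty$ where $V=0$.*

The last requirement is $(-1/2)$-concavity in the sense of Borell (1975), and every log-concave function satisfies it. Condition 1 therefore covers $x_+^q$ for every $q>0$, as well as $(x-a)_+^q$ and $e^x$. It also covers $u^a(1-u)^bx_+^q$ with $a,b\ge0$, which can emphasize early or late differences.

**Theorem 1.** *In the setting of Section 2, under Condition 1, for every $n\ge1$ and $k>0$,*

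$$P\Big\{-\int_{[0,\zeta)}V(U,\xi)\,dU>J_1(k)\Big\}\le e^{-nk}.$$

Without censoring, the integral is $J(H_n-\mathrm{id})$, where $H_n$ is the empirical distribution function of the uniform variables $S(T_i)$. This functional is continuous under weak convergence. Sanov's theorem then gives $\liminf n^{-1}\log P\{J(H_n-\mathrm{id})>a\}\ge-k$ for every $a<J_1(k)$. So in that case Theorem 1 gives the exact large deviation rate as a bound at every sample size.

**Theorem 2.** *In the setting of Section 2, for every $q\in[1,\infty]$, $n\ge1$ and $z>0$,*

$$P(\sqrt n\,\|\xi_+\|_q>\sigma_qz)\le e^{-z^2/2}. \tag{3.1}$$

*Suppose further that the $C_i$ are independent with a common continuous survival function $G$, positive wherever $S$ is positive; $G\equiv1$ is allowed. Then the lower limit of the left side as $n\to\infty$ is at least $1-\Phi(z)$, where $\Phi$ is the standard normal distribution function. Hence $\sigma_q$ cannot be reduced, even if the bound is multiplied by a constant.*

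Without censoring, symmetry gives the same bound for $\xi_-$, which is (1.2). Under arbitrary censoring, the restriction to $\xi_+$ is necessary. To see this, let $n\ge2$, censor $n-1$ subjects at time zero, and leave the last one uncensored. With probability $1/n$, its failure time satisfies $F(T)\le1/n$. Then $U(T)\ge1/3$ and $\xi=-U$ after $T$, so $\|\xi_-\|_q\ge1/18$.

For complete data we have the following two-sided bounds, both with the optimal exponent.

**Corollary 1.** *Suppose that $F$ is continuous and there is no censoring. Let $Z=\sqrt n\,\|F_n-F\|_{L_q(dF)}/\sigma_q$ and $z>0$.*

*(a) If $2<q\le\infty$ and $\gamma=2^{2/q}-1$, then*

$$P(Z>z)\le\frac{2\gamma^{-\gamma/(1-\gamma)}}{1-\gamma}\,e^{-z^2/2}.$$

*The factor tends to 2 as $q\to\infty$ and equals 2 at $q=\infty$.*

*(b) If $1\le q\le2$, then $P(Z>z+\sqrt2)\le e^{-z^2/2}$.*

In screening, the common survival function is unknown and censoring may differ between groups. We therefore need a version for martingales. It uses the variance clock of Delyon (2009).

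**Condition 2.** *The sequence $M_l=\Delta_1+\cdots+\Delta_l$, $0\le l\le m$, is a square-integrable martingale for a filtration $(\mathcal G_l)$. With*

$$s_l=1+\frac13\sum_{i\le l}\{\Delta_i^2+2E(\Delta_i^2\mid\mathcal G_{i-1})\},$$

*the adapted sequence $1\ge u_0\ge\cdots\ge u_m=0$ satisfies $u_{l-1}\le1/s_l$ for $1\le l\le m$.*

The associated bridge is

$$x(u)=uM_l\quad(u_l<u\le u_{l-1}),\qquad x(u)=0\quad(u_0<u\le1). \tag{3.2}$$

**Theorem 3.** *Under Conditions 1 and 2, $P\{J(x)>J_0(k)\}\le e^{-k}$ for every $k>0$. In particular, under Condition 2, for every $q\in[1,\infty]$ and $z>0$,*

$$P(\|x_+\|_q>\sigma_qz)\le e^{-z^2/2}. \tag{3.3}$$

## 4. Hybrid $L_q$-norm Learning

Dividing by $\sigma_q$ puts all the criteria on one scale. On that scale the whole continuum of $q$ can be used at little cost.

**Theorem 4.** *Let $Z^{(q)}$ denote either $\sqrt n\,\|\xi_+\|_q/\sigma_q$ in the setting of Section 2, or $\|x_+\|_q/\sigma_q$ under Condition 2. For every integer $L\ge1$, the grid $q_i=L^2/i^2$, with $q_0=\infty$, satisfies*

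$$\sup_{1\le q\le\infty}Z^{(q)}\le e^{1/L^2}\max_{0\le i\le L}Z^{(q_i)}. \tag{4.1}$$

*Consequently, for every $z>0$,*

$$P\Big(\sup_{1\le q\le\infty}Z^{(q)}>z\Big)\le e\,(z+2)\,e^{-z^2/2}. \tag{4.2}$$

Now let $(T_i,C_i,X_i)$ be independent copies of $(T,C,X)$, where $X=(X_1,\ldots,X_p)$. From here on, censoring may depend on the covariates. For each $j$, divide the subjects into at most $K$ groups using only $X_{1j},\ldots,X_{nj}$. The groups may be categories or slices between sample quantiles.

Take an ordered pair of nonempty groups, of sizes $n_1$ and $n_2$, and put $N=n_1n_2/(n_1+n_2)$. Let $t_1<\cdots<t_m$ be their observed failure times at which both numbers at risk, $R_{1l}$ and $R_{2l}$, are positive. Put $\Delta_l=\sqrt N/R_{1l}$ if the $l$th failure is in the first group, and $\Delta_l=-\sqrt N/R_{2l}$ otherwise. Then $M_l$ is $\sqrt N$ times the difference of the two Nelson–Aalen estimators. With $s_0=1$ and $u_m=0$, set

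$$s_l=s_{l-1}+\frac13\Big(\Delta_l^2+\frac{2N}{R_{1l}R_{2l}}\Big),\qquad \frac1{u_{l-1}}=s_{l-1}+\frac13\Big\{\frac N{\min(R_{1l},R_{2l})^2}+\frac{2N}{R_{1l}R_{2l}}\Big\}. \tag{4.3}$$

The bridge (3.2) is a self-normalized form of the two-sample process of Schumacher (1984). Its norms are finite sums:

$$\|x_+\|_q^q=\frac1{q+1}\sum_{l=1}^m(M_l)_+^q\,(u_{l-1}^{q+1}-u_l^{q+1}).$$

We define the hybrid statistic and the selected set by

$$Z_j=\max_{\text{ordered pairs}}\ \sup_{1\le q\le\infty}\frac{\|x_+\|_q}{\sigma_q},\qquad \widehat{\mathcal M}(z)=\{j:Z_j>z\}. \tag{4.4}$$

Exchanging the two groups changes $x$ to $-x$, so effects of both signs are covered. Rule (4.4) is a variant of the rule of Hong et al. (2020), and the results below concern this variant.

**Condition 3.** *There is a continuous cumulative hazard $\Lambda_j$, not depending on the value of $X_j$, such that $P(Y\in dt,\delta=1\mid X_j)=P(Y\ge t\mid X_j)\,d\Lambda_j(t)$.*

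Let $\mathcal N$ be the set of $j$ satisfying Condition 3. For continuous $T$, it contains $j$ if $X_j$ is independent of $(T,C)$, or if $T$ is independent of $(X_j,C)$. The second case allows a covariate to affect censoring. As with any marginal method, an inactive covariate that is correlated with an active one need not belong to $\mathcal N$.

**Condition 4.** *The covariate $X_j$ is binary, with fixed group probabilities $\pi_1,\pi_2>0$, and $T$ and $C$ are independent given $X_j$. The two censoring laws are fixed, are supported on $[0,\tau]$, and give positive mass to $\tau$. The hazards in groups 1 and 2 are $\alpha+\varepsilon_n\beta$ and $\alpha$. Here $\alpha>0$ and $\beta\not\equiv0$ are fixed continuous functions on $[0,\tau]$, $0<\varepsilon_n\to0$, and $n\varepsilon_n^2\to\infty$.*

Under Condition 4, put $y_a(t)=P(C\ge t\mid\text{group }a)\exp(-\int_0^t\alpha)$ for $a=1,2$, and define

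$$s(t)=1+\int_0^t\Big(\frac{\pi_2}{y_1}+\frac{\pi_1}{y_2}\Big)\alpha,\qquad t(u)=s^{-1}[\min\{1/u,s(\tau)\}],\qquad g(u)=u\int_0^{t(u)}\beta.$$

The strength of the effect pattern is $\eta=\sup_q\max(\|g_+\|_q,\|g_-\|_q)/\sigma_q$.

**Theorem 5.** *(a) For every $n$, $p$ and $z>0$, and any dependence among the covariates,*

$$E|\widehat{\mathcal M}(z)\cap\mathcal N|\le pK(K-1)\,e\,(z+2)\,e^{-z^2/2}.$$

*(b) Given $d>0$, let $z_*$ be the smallest $z\ge1$ for which this bound is at most $d$. If $K\ge2$ is fixed and $p/d\to\infty$, then*

$$z_*^2=2\log(p/d)+\log\log(p/d)+O(1).$$

*Suppose also that $X_j$ satisfies Condition 4, and put $\rho_n=n\pi_1\pi_2\varepsilon_n^2\eta^2/\{2\log(p/d)\}$. Then $P\{j\in\widehat{\mathcal M}(z_*)\}$ tends to one if $\liminf\rho_n>1$, and to zero if $\limsup\rho_n<1$.*

Hence the rule has the sure screening property for any fixed number of active covariates that satisfy Condition 4 and lie above the boundary. By (3.3), a single $q$ would use $z^2=2\log(p/d)+O(1)$. To first order, the hybrid therefore does as well as the best $q$ chosen with knowledge of the effect pattern. Choosing a threshold from a tolerated number of false positives follows Zhao and Li (2012), who worked asymptotically in the Cox model.

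## 5. Numerical Illustration

Table 1 evaluates (2.3) at the values of $q$ used by Hong et al. (2020). Bounding an $L_q$ norm by the supremum and applying (1.1) would give the coefficient 2 throughout. Relative to that bound, (1.2) divides the sample size needed for a given accuracy and confidence by 3 when $q=1$, and by about 2.47 when $q=2$.

Table 1: The optimal constants.

| $q$ | 1 | 2 | 5 | 13 | 89 | $\infty$ |
|---|---|---|---|---|---|---|
| $\sigma_q$ | 0.289 | 0.318 | 0.367 | 0.417 | 0.477 | 0.500 |
| $1/(2\sigma_q^2)$ | 6.00 | 4.93 | 3.71 | 2.87 | 2.20 | 2.00 |

With $p=44{,}280$, $K=2$ and $d=1$, the threshold is about 4.77 for one value of $q$. It is about 5.13 for the six values in Table 1 with a union bound, and about 5.36 for all $q\in[1,\infty]$. None of these thresholds depends on $n$ or on the censoring rate.

## 6. Conclusion

Massart's one-sided inequality is the endpoint of a family of sharp $L_q$ inequalities. That family follows from a Sanov bound without prefactor, which holds under Condition 1 and survives independent censoring. For the screening rule (4.4), these results give an explicit threshold for each $q$, a common scale for comparing different $q$, and a bound on the cost of combining them.

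We have not proved the two-sided inequality with factor 2 for finite $q$. Corollary 1 has the right exponent, but with a larger factor or a shift. We conjecture that $P(Z>z)\le2e^{-z^2/2}$ for complete data and every $q$.

## Supplementary Material

### S1. Three lemmas

Call $V$ *regular* if it satisfies Condition 1, is smooth and positive, and has $V_x>0$. Here $V_u$ and $V_x$ denote the partial derivatives.

**Lemma 1.** *It suffices to prove Theorem 1 and the first assertion of Theorem 3 for regular $V$.*

*Proof.* The case $V\equiv0$ is trivial. Otherwise $v=V^{-1/2}$ is a proper, lower semicontinuous convex function, so $v=\sup_ia_i$ for countably many affine functions $a_i$. Each $a_i$ is nonincreasing in $x$, because $v$ is bounded above on some half-line $\{u\}\times[x_0,\infty)$. Put

$$v_j=j^{-1}\log\Big(1+e^{-x}+\sum_{i\le j}e^{ja_i}\Big).$$

This function is smooth, positive and convex, with negative derivative in $x$. So $V_j=v_j^{-2}$ is regular.

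The function $v_j$ differs from $\bar v_j=\max(0,a_1,\ldots,a_j)$ by at most $\{|x|+\log(j+2)\}/j$. Also, $1/(1+\bar v_j)$ decreases to the continuous function $\sqrt V/(1+\sqrt V)$. By Dini's theorem, $V_j\to V$ uniformly on compact sets.

Each sample path is bounded, and so is $\mathcal H_c(k)$. Hence both the statistic and its threshold converge. A strict exceedance for $V$ is therefore a strict exceedance for $V_j$ for all large $j$, and Fatou's lemma completes the proof. ∎

In the next two lemmas, $V$ is regular, $k>0$, $c\in\{0,1\}$, and $h$ maximizes $J$ over $\mathcal H_c(k)$. Put $\varphi_0(a)=a^2/2$ and $\varphi_1(a)=a-\log(1+a)$.

**Lemma 2.** *The function $h$ is in $C^2[0,1]$. There exist $\mu>0$ and a nondecreasing $\lambda\in C^1[0,1]$ with $\lambda(0)=0$ such that, writing $D(r)=r+c\lambda(r)$,*

$$\lambda'=\mu V_x(r,h)D,\qquad h-\lambda=h'D,\qquad \varphi_c\{\lambda(1)\}+\int_0^1h'\,d\lambda=k. \tag{S.1}$$

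*Proof.* Let $f(r)=\int_r^1V_x\{u,h(u)\}\,du$, a strictly decreasing $C^1$ function. Since $\mathcal H_c(k)$ is convex, $h$ also maximizes over it the linear functional

$$g\mapsto\int_0^1V_x(u,h)\,g\,du=\int_0^1fg'.$$

Let $c=0$. By the Cauchy–Schwarz inequality, $h'=\mu(f-\int f)$ for some $\mu>0$, and $\int h'^2=2k$. Thus $h''=-\mu V_x$. The function $\lambda=h-rh'$ satisfies the first two identities. The third follows from $\lambda(1)=-h'(1)$ and

$$\int h'\,d\lambda=-\int rh'h''\,dr=k-h'(1)^2/2.$$

Let $c=1$, and put $H=\mathrm{id}+h$. Consider the probability densities proportional to $e^{\mu f}$. Their divergence from the uniform law is continuous in $\mu$ and vanishes at $\mu=0$. It tends to infinity with $\mu$, since the laws converge to the point mass at zero. Choose $\mu>0$ for which the density $w$ has divergence $k$. Then

$$\int H'\log(H'/w)=\Big(\int H'\log H'-k\Big)-\mu\int f\,(H'-w)\le0,$$

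so $H'=w$ and $w'/w=-\mu V_x$.

Set $\lambda=H/w-r$, so that $D=H/w$. Then $\lambda'=-Hw'/w^2=\mu V_xD$, and $h'D=H-D=h-\lambda$. Finally,

$$\int(1+h')\,d\lambda=-\int H(\log w)'=k-\log w(1)=k+\log\{1+\lambda(1)\},$$

which is the third identity. ∎

Now let $x$ be a bounded measurable function on $(a,1]$, where $0\le a<1$. For $u\in[a,1]$, define $r(u)\in[0,1]$ and $\Theta(u)$ by

$$\int_{r(u)}^1V\{v,h(v)\}\,dv=\min\Big[\int_u^1V\{v,x(v)\}\,dv,\ J(h)\Big],\qquad \Theta(u)=\lambda\{r(u)\}. \tag{S.2}$$

The function $\Theta$ is nondecreasing and Lipschitz, with values in $[0,\lambda(1)]$. The value $\Theta(u)$ depends on $x$ only through its restriction to $(u,1]$. The following pathwise inequality is the main step.

**Lemma 3.** *If $\int_a^1V\{u,x(u)\}\,du>J(h)$, then $\Theta$ vanishes on $[a,u_*]$ for some $u_*>a$, and*

$$\varphi_c\{\Theta(1)\}+\int_{u_*}^1\frac{x(u)-\Theta(u)}{u+c\Theta(u)}\,d\Theta(u)\ge k.$$

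*Proof.* Let $u_*$ solve $\int_{u_*}^1V(u,x)\,du=J(h)$. Along both paths, $V$ lies between positive constants. So $r$ is a bi-Lipschitz map of $[u_*,1]$ onto $[0,1]$.

Use $r$ as the variable. Write $u=u(r)$ for the inverse map, $x=x\{u(r)\}$ and $V_*=V\{r,h(r)\}$, and evaluate $V_u$ and $V_x$ at $(r,h(r))$. Almost everywhere, $u'=V_*/V(u,x)$. The tangent plane inequality for the convex function $V^{-1/2}$ at $(r,h(r))$ reads

$$V_u\,(u-r)+V_x\,(x-h)\ge2V_*(1-\sqrt{u'}). \tag{S.3}$$

Define the Lipschitz functions

$$\omega=\frac D{u+c\lambda}\ge0,\qquad Q=\mu V_*D(\omega-1).$$

Since $D(0)=0$ and $\omega(1)=1$, we have $Q(0)=Q(1)=0$. We also have

$$D'=1+c\lambda',\qquad (D\omega)'=2D'\omega-\omega^2(u'+c\lambda'),\qquad D(\omega-1)=-\omega(u-r).$$

These identities give

$$Q'=\mu V_xh'D(\omega-1)-\mu\omega V_u\,(u-r)-\mu V_*\{1-2\omega+\omega^2u'+c\lambda'(\omega-1)^2\}.$$

By the first two identities in (S.1),

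$$\lambda'\Big(\frac{x-\lambda}{u+c\lambda}-h'\Big)=\mu V_x\{\omega(x-h)+h'D(\omega-1)\}.$$

Subtracting and applying (S.3), we obtain

$$\lambda'\Big(\frac{x-\lambda}{u+c\lambda}-h'\Big)-Q'\ \ge\ \mu V_*\{(1-\omega\sqrt{u'})^2+c\lambda'(\omega-1)^2\}\ \ge\ 0.$$

Integrate over $r\in[0,1]$ and use the third identity in (S.1), noting that $\Theta(1)=\lambda(1)$. ∎

### S2. Proof of Theorem 1

Let $V$ be regular and take $c=1$. Apply the map $-\log S$ to all failure and censoring times. Almost surely this preserves the order of each failure time relative to every other time, and it leaves the statistic unchanged. We may therefore assume that $S(t)=e^{-t}$. Condition on the censoring times, so that observed failures have intensity $R(t)$. The case $\zeta=0$ is trivial.

On $[0,\zeta)$, the function $U$ is continuous and strictly decreasing. Define $x$ on $(U(\zeta-),1]$ by $x\{U(t)\}=\xi(t)$. Let $\theta(t)=\Theta\{U(t)\}$, with $\Theta$ from (S.2). This process is adapted, nonincreasing and locally Lipschitz. Put

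$$y=U\hat S/S=U+\xi,\qquad \kappa(t)=\frac{U(t)}{S(t)\hat G(t-)}\ge1,\qquad b=\log(1+\theta/U)\ge0.$$

By (2.1), $U'=-\kappa U$ almost everywhere, so $y'=(1-\kappa)y$ between failures. At a failure, $ny$ jumps by $-\kappa$. The failure intensity is $R(t)=ny(t-)/\kappa$. None of $U$, $y$ and $\theta$ jumps at a censoring time.

Consider

$$W(t)=\exp\Big[n\Big\{y(t)b(t)-\log(1+\theta(0))-\int_0^t\frac y{U+\theta}\,d\theta\Big\}\Big],$$

frozen at its left limit from time $\zeta$ onward. Then $W(0)=1$. Also, $W$ is bounded on bounded time intervals, because $y\le1$ and $U\ge S\hat G\ge e^{-t}/n$ before $\zeta$.

We have $b'=\theta'/(U+\theta)+\kappa(1-e^{-b})$, so the terms in $\theta'$ cancel in the derivative of $\log W$. Including the compensator of the jumps, the drift of $W$ is

$$nyW\Big\{(1-\kappa)b+\kappa(1-e^{-b})+\frac{e^{-\kappa b}-1}\kappa\Big\}=ny\kappa W\Big\{\frac{e^{-\kappa b}-1+\kappa b}{\kappa^2}-(e^{-b}-1+b)\Big\}.$$

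This is nonpositive, because $\kappa\ge1$ and $(e^{-a}-1+a)/a^2=\int_0^1(1-v)e^{-av}\,dv$ decreases in $a$. Hence $W$ is a nonnegative supermartingale.

On the event in Theorem 1, Lemma 3 applies. At the time $t_*<\zeta$ with $U(t_*)=u_*$, we have $b(t_*)=0$. Therefore

$$\frac1n\log W(t_*)=\int_{u_*}^1\frac{u+x}{u+\Theta}\,d\Theta-\log\{1+\Theta(1)\}=\varphi_1\{\Theta(1)\}+\int_{u_*}^1\frac{x-\Theta}{u+\Theta}\,d\Theta\ge k.$$

Ville's inequality gives $P(\sup_tW(t)\ge e^{nk})\le e^{-nk}$, which completes the proof. ∎

### S3. Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *If $1\le q<\infty$ and $h\in\mathcal H_1(k)$, then $\|h\|_q\le\sigma_q\sqrt{2k}$.*

*Proof.* Put $w=1+h'$. We use the inequality from the classical proof of Pinsker's inequality (Kemperman, 1969):

$$w\log w-w+1\ge\frac{3(w-1)^2}{2(w+2)},\qquad w\ge0.$$

The map $v(u)=u+h(u)/3$ is an increasing bijection of $[0,1]$, with $v'=(w+2)/3\ge2/3$. The function $g=h\circ v^{-1}$ is absolutely continuous and vanishes at 0 and 1. It satisfies

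$$\int g'^2=\int\frac{3(w-1)^2}{w+2}\le2k,\qquad \int|g|^q=\int|h|^q(1+h'/3)=\int|h|^q.$$

The last equality uses $h(0)=h(1)=0$. Now apply (2.2) to $g$. ∎

*Proof of Theorem 2.* For $q<\infty$, apply Theorem 1 and Lemma 4 with $V=x_+^q$ and $k=z^2/(2n)$. For $q=\infty$, let $q\to\infty$ and use Fatou's lemma.

For the lower bound, define $U_0$ by (2.1) with $G$ in place of $\hat G$. Fix $t_0$ with $S(t_0)>0$. On $[0,t_0]$, $U\to U_0$ uniformly in probability, and $\sqrt n\,\xi$ converges weakly to $B\circ U_0$ for a Brownian bridge $B$ (Hall and Wellner, 1980). Since $U_0\le S$, we can make $U_0(t_0)$ arbitrarily small. The lower limit in question is therefore at least $P(\|B_+\|_q>\sigma_qz)$.

For $q<\infty$, choose an extremal $g\ge0$ in (2.2) with $\|g'\|_2=1$, and put $\phi=(g/\sigma_q)^{q-1}$. By Hölder's inequality, $\int B\phi\le\|B_+\|_q$. The variable $\int B\phi$ is centered normal, with standard deviation

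$$\sup\Big\{\int f\phi:\ f\in\mathcal H_0(1/2)\Big\}=\sigma_q.$$

This gives the bound $1-\Phi(z)$. For $q=\infty$, use $B(1/2)$ instead. ∎

*Proof of Corollary 1.* (a) For $q=\infty$, use a union bound. Otherwise put $A_\pm=n\|\xi_\pm\|_q^2/(2\sigma_q^2)$. The variable $A_+$ is nondecreasing in every $T_i$, and $A_-$ is nonincreasing. For independent variables, an increasing event and a decreasing event are negatively correlated (Harris, 1960). With (3.1) and symmetry, this gives

$$P(A_+>a,\ A_-\ge b)\le e^{-a-b}\qquad\text{for all real }a,b.$$

The function $v\mapsto(1+v^{q/2})^{2/q}$ is convex on $[0,1]$, so

$$Z^2/2\le\max(A_+,A_-)+\gamma\min(A_+,A_-).$$

Put $t=z^2/2$ and $\ell=(1-\gamma)^{-1}\log(1/\gamma)$. Splitting according to $i\ell\le A_-<(i+1)\ell$ gives

$$P(A_++\gamma A_->t)\le\sum_{i\ge0}e^{-t+\gamma(i+1)\ell-i\ell}=\frac{\gamma^{-\gamma/(1-\gamma)}}{1-\gamma}\,e^{-t}.$$

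Add the same bound with the signs exchanged.

(b) This part needs only Lemma 4 and a standard transport argument. For a distribution function $H$ on $[0,1]$, the Wasserstein distance of order $q$ from the uniform law is $\|H^{-1}-\mathrm{id}\|_q=\|H-\mathrm{id}\|_q$. Indeed, both $q$th powers equal the integral of $q|u-v|^{q-1}$ over the region between the graph of $H$ and the diagonal. Lemma 4 thus bounds this distance by $\sigma_q(2\,\mathrm{KL})^{1/2}$, where KL is the divergence from the uniform law.

For $1\le q\le2$, such a transport inequality has the following consequence (Marton, 1996; Bobkov and Götze, 1999; Djellout et al., 2004). If a function $f$ of $n$ independent uniform variables is $a$-Lipschitz in the $\ell_q$ metric, then

$$P(f>Ef+t)\le\exp\{-t^2/(2\sigma_q^2a^2n^{2/q-1})\}.$$

The distance of the empirical law from the uniform law is such a function, with $a=n^{-1/q}$. Hence $P(Z>EZ+z)\le e^{-z^2/2}$. Finally, $nE\|F_n-F\|_{L_2(dF)}^2=1/6$, so $EZ\le6^{-1/2}/\sigma_1=\sqrt2$. ∎

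### S4. Proof of Theorem 3

Let $V$ be regular, take $c=0$, and define $\Theta$ by (S.2) with $a=0$. The bounded variable $\theta_l=\Theta(u_l)$ is $\mathcal G_l$-measurable.

We use the inequality $\exp(v-v^2/6)\le1+v+v^2/3$ of Delyon (2009). It holds for all real $v$, because the logarithm of the right side minus that of the left vanishes at zero and has derivative $v^3/(9+9v+3v^2)$. Taking successive conditional expectations gives $Ee^A\le1$, where

$$A=\sum_{l=1}^m\Big\{\theta_{l-1}\Delta_l-\tfrac12\theta_{l-1}^2(s_l-s_{l-1})\Big\}.$$

Suppose that $J(x)>J_0(k)$. Then $\Theta$ vanishes near zero, so $\theta_m=0$. Summation by parts gives

$$\sum_l\theta_{l-1}\Delta_l=\sum_lM_l(\theta_{l-1}-\theta_l)=\int_0^1\frac xu\,d\Theta.$$

For $s\in[s_{l-1},s_l]$, Condition 2 gives $\theta_{l-1}\le\Theta(1/s)$. Hence

$$\sum_l\theta_{l-1}^2(s_l-s_{l-1})\le\int_0^1\frac{\Theta^2}{u^2}\,du=2\int_0^1\frac\Theta u\,d\Theta-\Theta(1)^2.$$

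By Lemma 3,

$$A\ge\tfrac12\Theta(1)^2+\int_0^1\frac{x-\Theta}u\,d\Theta\ge k.$$

Markov's inequality proves the first assertion. For (3.3), take $V=x_+^q$ and $k=z^2/2$, and use (2.2). The case $q=\infty$ follows by letting $q\to\infty$. ∎

### S5. Proof of Theorem 4

Put $\ell(\nu)=\log\sigma_{1/\nu}$, which is continuous on $[0,1]$. By (2.3), for $\nu>0$,

$$\ell''(\nu)=\frac1\nu-\frac{6+4\nu}{(1+2\nu)^2}+\sum_{i\ge0}\Big\{\frac1{(\nu+1/2+i)^2}-\frac1{(\nu+1+i)^2}\Big\}\le\frac1\nu,$$

since the alternating sum is at most its first term, $4/(1+2\nu)^2$.

On an interval $[a,b]\subset[0,1]$, the Green function of $-d^2/d\nu^2$ with zero boundary values is nonnegative and, at $(\nu,t)$, is at most $(t-a)(b-t)/(b-a)$. So the chord of $\ell$ exceeds $\ell$ by at most

$$\int_a^b\frac{(t-a)(b-t)}{(b-a)\,t}\,dt\le\sup_{a<t<b}\frac{(t-a)(b-t)}t=(\sqrt b-\sqrt a)^2.$$

For consecutive grid points $i^2/L^2$, the last quantity is $1/L^2$. By Hölder's inequality, the logarithm of the $L_{1/\nu}$ norm of a nonzero function is convex in $\nu$, so it lies below its own chord. These two facts give (4.1).

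Now take $L=\lceil z\rceil$. By (4.1) and either (3.1) or (3.3), the probability in (4.2) is at most

$$(L+1)\exp(-z^2e^{-2/L^2}/2)\le(L+1)\exp(-z^2/2+z^2/L^2)\le e\,(z+2)\,e^{-z^2/2}.\qquad∎$$

### S6. Proof of Theorem 5

(a) Fix $j\in\mathcal N$, condition on $X_{1j},\ldots,X_{nj}$, and fix an ordered pair of groups. By Condition 3, the observed failure process of subject $i$ has compensator $\int I(Y_i\ge t)\,d\Lambda_j(t)$ in the filtration generated by the observed follow-up.

Let $\mathcal G_{l-1}$ contain $t_l$ and the history strictly before $t_l$, with $t_l=\infty$ for $l>m$. Given $\mathcal G_{l-1}$ and $t_l<\infty$, the subject who fails is uniformly distributed over those at risk in the two groups, since their compensators have equal increments (Andersen et al., 1993). Thus

$$E(\Delta_l\mid\mathcal G_{l-1})=0,\qquad E(\Delta_l^2\mid\mathcal G_{l-1})=N/(R_{1l}R_{2l}).$$

By (4.3), $u_{l-1}$ is $\mathcal G_{l-1}$-measurable and at most $1/s_l$. The sequence $(u_l)$ is nonincreasing, because $s_l$ increases and the risk sets shrink. Setting $\Delta_l=u_l=0$ for $m<l\le n$ gives Condition 2 with the fixed length $n$. Apply (4.2), and sum over ordered pairs and over $j\in\mathcal N$.

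(b) The expansion of $z_*^2$ follows by taking logarithms in its defining equation.

Under Condition 4, the fraction $R_a(t)/n_a$ of group $a$ at risk converges in probability to $y_a(t)$, uniformly on $[0,\tau]$. The limits are bounded away from zero. With probability tending to one, the error of each Nelson–Aalen estimator $\hat\Lambda_a$ therefore agrees with a martingale whose predictable variation is $O(1/n)$. By Doob's inequality, uniformly in $l$,

$$M_l=\sqrt N\,\varepsilon_n\int_0^{t_l}\beta+O_P(1).$$

Moreover,

$$\sum_{t_l\le t}\Delta_l^2=N\int_0^t\Big(\frac{d\hat\Lambda_1}{R_1}+\frac{d\hat\Lambda_2}{R_2}\Big),\qquad \sum_{t_l\le t}\frac N{R_{1l}R_{2l}}=N\int_0^t\Big(\frac{d\hat\Lambda_1}{R_2}+\frac{d\hat\Lambda_2}{R_1}\Big).$$

Both sums converge uniformly in probability to $s(t)-1$. The increments in (4.3) are uniformly $O_P(1/n)$, and $t_m\to\tau$ in probability. Since $s$ is continuous and strictly increasing, it follows that $t_l-t(u)=o_P(1)$, uniformly over $l$ and $u\in(u_l,u_{l-1}]$. Also $u_0\to1$ in probability.

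Consequently, $x/(\sqrt N\varepsilon_n)\to g$ uniformly in probability. The functional defining $\eta$ is Lipschitz in the supremum norm, with constant $1/\sigma_1$. Hence $Z_j/(\sqrt N\varepsilon_n)\to\eta>0$ in probability. Since $N/n\to\pi_1\pi_2$, we conclude that $Z_j^2/z_*^2=\rho_n\{1+o_P(1)\}$, which gives both assertions. ∎

## References

Andersen, P. K., Ø. Borgan, R. D. Gill, and N. Keiding (1993). *Statistical Models Based on Counting Processes*. Springer: New York.

Balsubramani, A. (2026). An information identity reveals the geometry of deviation events. arXiv:2609.38159.

Bartl, D. and S. Mendelson (2023). On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2308.04757.

Bitouzé, D., B. Laurent, and P. Massart (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 35*, 735–763.

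Bobkov, S. G. and F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis 163*, 1–28.

Bobkov, S. and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society 261*(1259).

Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica 6*, 111–136.

Cordero-Erausquin, D., B. Nazaret, and C. Villani (2004). A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities. *Advances in Mathematics 182*, 307–332.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *The Annals of Probability 12*, 768–793.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability 14*, 752–779.

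Djellout, H., A. Guillin, and L. Wu (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *The Annals of Probability 32*, 2702–2732.

Dvoretzky, A., J. Kiefer, and J. Wolfowitz (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *The Annals of Mathematical Statistics 27*, 642–669.

Hall, W. J. and J. A. Wellner (1980). Confidence bands for a survival curve from censored data. *Biometrika 67*, 133–143.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society 56*, 13–20.

Hong, H. G., X. Chen, J. Kang, and Y. Li (2020). The $L_q$-norm learning for ultrahigh-dimensional survival data: An integrative framework. *Statistica Sinica 30*, 1213–1233.

Hultberg, B., D. Zachariah, and A. H. Ribeiro (2026). Anytime valid confidence bands for distribution functions. arXiv:2610.36149.

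Kemperman, J. H. B. (1969). On the optimum rate of transmitting information. *The Annals of Mathematical Statistics 40*, 2156–2177.

Koziol, J. A. (1980). Goodness-of-fit tests for randomly censored data. *Biometrika 67*, 693–696.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *The Annals of Probability 24*, 857–866.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability 18*, 1269–1283.

Nikitin, Y. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

Schmidt, E. (1940). Über die Ungleichung, welche die Integrale über eine Potenz einer Funktion und über eine andere Potenz ihrer Ableitung verbindet. *Mathematische Annalen 117*, 301–326.

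Schumacher, M. (1984). Two-sample tests of Cramér–von Mises- and Kolmogorov–Smirnov-type for randomly censored data. *International Statistical Review 52*, 263–281.

Zhao, S. D. and Y. Li (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. *Journal of Multivariate Analysis 105*, 397–411.
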